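\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cF}{\mathcal{F}}

\title{Exact Thresholds of Cluster Variation and Sherali--Adams Relaxations for Goldreich's Generators with Linear Local Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mori, Koshiba, Watanabe and Yamamoto found the threshold of the basic linear programming (LP) attack on a random Goldreich's generator with $u$ known input variables. They asked for the threshold constant of the stronger LP given by the cluster variation method. We answer this question for all local functions that are linear over a finite field, and extend the answer to the Sherali--Adams hierarchy.
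Let the local function be $(r-1)$-wise but not $r$-wise independent, with $r\ge3$. Fix a level $L\ge r$, and suppose that there are $n$ inputs, $\mu n^{r/2}$ constraints and $u=(\theta+o(1))\sqrt n$ known inputs. We define a constant $\mu_L(\theta)$ as the radius of convergence of a series that counts graphs whose line graphs have treewidth less than $L$.
For $\mu<\mu_L(\theta)$, over any alphabet and whether or not the function is linear, the level-$L$ LP with high probability leaves all but $\sqrt n\log n$ inputs undetermined. For $\mu>\mu_L(\theta)$, a linear function and $u\to\infty$, it determines every input with high probability.
For linear functions and $1\ll u\ll\sqrt n$, the threshold constant of the cluster variation LP is $\mu_r(0)$, which we express by matrix norms. For $r$-XORSAT it equals $\sqrt{\lfloor r/2\rfloor!\,\lceil r/2\rceil!}\,/\,r!$.
\end{abstract}

\section{Introduction}
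Goldreich's generator~\cite{goldreich} applies a local function to $m$ tuples of $k$ variables chosen from $n$ inputs. When the tuples are random, inverting it is a planted constraint satisfaction problem (CSP). If the local function is $(r-1)$-wise independent, the natural scale for convex relaxations is $m=n^{r/2}$. Lower bounds for the Sherali--Adams hierarchy~\cite{sa} and its semidefinite variants at $m=n^{r/2-\epsilon}$ were proved in~\cite{ow,mwit}. Kothari, Mori, O'Donnell and Witmer~\cite{kmow} proved lower bounds for sum-of-squares refutation that are tight up to polylogarithmic factors. In the other direction, a constant number of Sherali--Adams levels strongly refutes $r$-XOR with $n^{r/2+\epsilon}$ constraints~\cite{os,kl}. Schmidhuber and Hastings~\cite{sh} recently showed that level $L$ of the spectral Kikuchi hierarchy succeeds with $O(n^{r/2}/L^{r/2-1})$ constraints, with low-degree lower bounds of the same order. None of these results determines a leading constant.

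A leading constant is known for the basic LP. Mori, Koshiba, Watanabe and Yamamoto~\cite{mkwy} (see also~\cite{mwat}) gave the attacker $u$ of the inputs, where $1\ll u\ll n$. They showed that the LP over the local marginal polytope fails below
\[
m=\mu_{\mathrm c}(k,r)\frac{n^{r-1}}{u^{r-2}},\qquad
\mu_{\mathrm c}(k,r)=\binom kr^{-1}\frac{(r-2)^{r-2}}{r(r-1)^{r-1}},
\]
and that this is tight when the inverse images of the local function are MDS codes. For $u=o(\sqrt n)$ this is far above $n^{r/2}$. They observed that the tighter polytope of the cluster variation method (CVM) reaches the order $n^{r/2}$ for $r$-XORSAT, and left its threshold constant as an open problem.

In this paper we determine how far such tightenings lower the threshold. For $r\ge3$, each fixed level $L\ge r$ and $u=(\theta+o(1))\sqrt n$, we prove a lower bound $\mu_L(\theta)n^{r/2}$ that holds for linear and nonlinear local functions alike. It is the exact threshold for every linear local function, provided $u\to\infty$. The case $L=r$, $\theta=0$ solves the problem of~\cite{mkwy} for linear functions. To our knowledge, no threshold constant was previously known for any of these LPs. A linear generator can of course be inverted by Gaussian elimination; the upper bound measures the power of the LP and shows that the lower bound is tight.

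The closest results in method are the sharp thresholds for bootstrap percolation of Lubetzky and Peled~\cite{lp} and of Bartha, Kolesnik, Kronenberg and Peled~\cite{bkkp}. As they do, we locate a threshold at the growth rate of a family of witnesses, using a first moment with the argument of Aizenman and Lebowitz~\cite{al} on one side and a second moment on the other. Their witnesses are tree-like and are counted by Fuss--Catalan numbers. Ours are general graphs of bounded treewidth, and our proofs use no formula for their number. Building local distributions from closures follows~\cite{bgmt,kmow}, and our potential function is of the kind used by Shelah and Spencer~\cite{ss}. The treewidth of the line graph is known to govern the resolution width of a Tseitin formula~\cite{gtt}. The main new step is to show that, in a random instance, auxiliary constraints cannot save enough width to change the constant.

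\section{Goldreich's generators and cluster variation LPs}
\subsection{Local functions}
We identify the alphabet $[q]$ with $\mathbb Z/q\mathbb Z$, or with $\mathbb F_q$ when $q$ is a prime power, and write its additive characters as $x\mapsto\psi(cx)$ for $c\in[q]$. Fix $f\colon[q]^k\to[q]^l$. It is \emph{$(r-1)$-wise independent} if, for uniform $X$, the value $f(X)$ and any $r-1$ coordinates of $X$ are jointly uniform. Throughout the paper, $3\le r\le k$, and $f$ is $(r-1)$-wise but not $r$-wise independent.

\begin{definition}[Spectrum]
The spectrum $D$ of $f$ is the set of nonzero $c\in[q]^k$ such that $\psi(c\cdot x)$ occurs in the Fourier expansion of the indicator of $f(x)=y$ for some $y$.
\end{definition}

We have $D=-D$, and the minimum Hamming weight in $D$ is $r$. We call $f$ \emph{linear} if $f(x)=Hx$ for a matrix $H$ over $\mathbb F_q$. Then $D$ consists of the nonzero vectors of the row space of $H$.

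\subsection{The random instance and its relaxations}
For each constraint $a\in[m]$, an ordered $k$-tuple of distinct variables is drawn uniformly and independently from $[n]$. Its underlying set is $\partial(a)$. A uniform assignment $x^*$ is planted, and $y_a$ is the value of $f$ on the $a$-th tuple of $x^*$. The variables of a fixed set $U$ of size $u$ are \emph{known}.

\begin{definition}[Level-$L$ LP]
A \emph{region} is a set $S\subseteq[n]$ such that $|S|\le L$ or $S\subseteq\partial(a)$ for some $a$. A feasible solution of $\LP_L$ gives a distribution $b_S$ on $[q]^S$ to each region. It is required that $b_S$ be the marginal of $b_T$ whenever $S\subseteq T$, and that $b_{\{i\}}(x_i^*)=1$ for $i\in U$. The objective is the sum over $a$ of the probability under $b_{\partial(a)}$ that constraint $a$ is violated. A solution of value $0$ is \emph{zero-optimal}.
\end{definition}

The program $\LP_1$ is the CVM relaxation of~\cite{mkwy} with the smallest family of regions, and we call it \emph{the CVM LP}. For $L\ge k$, $\LP_L$ is the Sherali--Adams relaxation on sets of size $L$. The planted assignment always gives a zero-optimal solution.

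\section{Diagrams and main results}
\begin{definition}[Diagram]
A \emph{diagram} $G$ consists of a finite set of nodes, a set of $r$ positions in $[k]$ for each node, called its \emph{ports}, and a partial matching of the ports that never matches two ports of one node. Matched pairs are \emph{edges} and unmatched ports are \emph{legs}. We write $|G|$ for the number of nodes and $d(G)$ for the number of legs.

A \emph{flow} gives each node a vector of $D$ whose support is its set of ports, so that the two values on each edge sum to zero. A diagram is \emph{admissible} if it has a flow.

The \emph{line graph} of $G$ has the edges of $G$ as vertices, two being adjacent if they share a node. The \emph{width} of $G$ is the least $L$ such that the line graph has a tree decomposition with bags of size at most $L$.
\end{definition}

Isomorphisms of diagrams preserve the positions of ports. For binary $r$-XORSAT every diagram is admissible.

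\begin{definition}[Threshold constant]
For $L\ge r$ and $\theta>0$, let $\mu_L(\theta)$ be the radius of convergence in $\mu$ of
\[
F_L(\mu,\theta)=\sum_G\mu^{|G|}\theta^{d(G)},
\]
where $G$ ranges over the isomorphism classes of connected admissible diagrams of width at most $L$. Put $\mu_L(0)=\lim_{\theta\downarrow0}\mu_L(\theta)$.
\end{definition}

Since $d(G)\le r|G|$, we have $(\theta/\theta')^r\mu_L(\theta)\le\mu_L(\theta')\le\mu_L(\theta)$ for $0<\theta<\theta'$. Thus $\mu_L$ is nonincreasing and continuous.

In the next two theorems, $L\ge r$, $\theta\ge0$ and $\mu>0$ are constants, and
\[
m=(\mu+o(1))n^{r/2},\qquad u=(\theta+o(1))\sqrt n .
\]
``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\begin{theorem}\label{thm:lower}
If $\mu<\mu_L(\theta)$, then with high probability $\LP_L$ has a zero-optimal solution in which all but at most $\sqrt n\log n$ variables have the uniform marginal.
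\end{theorem}

\begin{theorem}\label{thm:upper}
Let $f$ be linear and $u\to\infty$. If $\mu>\mu_L(\theta)$, then with high probability the planted assignment is the only zero-optimal solution of $\LP_L$. When $L=r$ and $\theta=0$, the same holds for the CVM LP.
\end{theorem}

A solution of $\LP_r$ restricts to one of $\LP_1$. Hence, for linear $f$ and $1\ll u\ll\sqrt n$, the CVM LP has the sharp threshold $\mu_r(0)n^{r/2}$. The next theorem evaluates it.

\begin{theorem}\label{thm:value}
Let $f$ be linear. For $1\le j<r$, let $M_j$ be the matrix with rows indexed by $(c_1,\dots,c_j)$ and columns by $(c_{j+1},\dots,c_r)$, where all $c_i\in\mathbb F_q^*$. Its entry is the number of tuples $(p_1,\dots,p_r)$ of distinct positions such that the vector with $c_i$ at position $p_i$ for each $i$, and zero elsewhere, lies in $D$. Then, with $\|\cdot\|$ the spectral norm,
\[
\mu_r(0)=\min_{1\le j<r}\frac{\sqrt{j!\,(r-j)!}}{\|M_j\|}.
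\]
\end{theorem}

\begin{theorem}\label{thm:order}
For every $f$ and every fixed $\theta\ge0$, the constant $\mu_L(\theta)$ is positive and finite for all $L\ge r$, and $\mu_L(\theta)=\Theta(L^{1-r/2})$.
\end{theorem}

\begin{example}\label{ex}
For $f=x_1+\dots+x_r$, the nonzero entries of $M_j$ equal $r!$ and lie in distinct rows and columns. So $\|M_j\|=r!$.

Next let $f=h_1x_1+\dots+h_rx_r$, where the $h_i$ are nonzero and the $r(r-1)$ ratios $h_i/h_{i'}$ with $i\ne i'$ are distinct. Any two of the values $c_i$ then determine their positions and the vector of $D$. For $2\le j\le r-2$, the nonzero part of $M_j$ is therefore a direct sum of all-one blocks of size $j!\times(r-j)!$, and $\|M_j\|=\sqrt{j!(r-j)!}$. Also $M_1M_1^{\mathsf T}=r!\,I$ and $M_{r-1}=M_1^{\mathsf T}$. So $\mu_r(0)=1/\sqrt r$.

Both functions have MDS inverse images, so the basic LP has the same threshold for them. Table~\ref{tbl} shows that the CVM LP does not.
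\end{example}

\begin{table}[h]
\renewcommand{\arraystretch}{1.5}
\caption{Threshold of $m/n^{r/2}$ for the CVM LP when $1\ll u\ll\sqrt n$}
\label{tbl}
\centering
\begin{tabular}{c|c|c|c}
\hline
Local function & $r=3$ & $r=4$ & General $r\ge3$\\
\hline
$x_1+\dots+x_r$ & $1/\sqrt{18}$ & $1/12$ & $\sqrt{\lfloor r/2\rfloor!\lceil r/2\rceil!}\,/\,r!$\\
$\sum_i h_ix_i$, distinct ratios & $1/\sqrt3$ & $1/2$ & $1/\sqrt r$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The constant of~\cite{mkwy} is the contribution of trees to $F_L$. For a linear function with MDS inverse images, all trees are admissible. If $T-\theta$ is the series of trees rooted at a leg, the root being unweighted, then $T=\theta+\mu r\binom kr T^{r-1}$. Its radius of convergence is $\mu_{\mathrm c}(k,r)\theta^{2-r}$.
\end{remark}

Below, $K$ denotes a constant that may change from line to line.

\section{Linear programs, closures and critical sets}
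In this section we prove Theorem~\ref{thm:lower}.

\subsection{A zero-optimal solution}
For $W\subseteq[m]$, let $V(W)$ be the set of unknown variables that occur in $W$. Let $\deg_W(i)$ be the number of constraints of $W$ that contain $i$.

A \emph{combination} $z$ gives each constraint $a$ a vector $z_a\in D\cup\{0\}$. Its \emph{support} is $\{a:z_a\ne0\}$. Its \emph{boundary} $\sigma(z)$ is the vector indexed by the unknown variables whose $i$-th entry is the sum of the entries of the $z_a$ at all positions occupied by $i$. A set $W$ is \emph{$S$-supported} if it is a union of supports of combinations whose boundaries vanish outside $S$. Since vectors of $D$ have weight at least $r$, an $S$-supported set $W$ has the following property:
\begin{equation}\label{eq:private}
\text{each $a\in W$ contains at most $k-r$ unknown variables $i\notin S$ with $\deg_W(i)=1$.}
\end{equation}
We say that $S$ is \emph{allowed for $W$} if $|S|\le L$ or $S=\partial(a)$ for some $a\in W$. We call $W$ \emph{anchored} if it is $S$-supported for some $S$ allowed for $W$.

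\begin{definition}[Derivable sets]
For $R\subseteq[m]$, let $\cF(R)$ be the smallest family of subsets of $R$ that contains all subsets of size at most one, is closed under taking subsets, and obeys the following \emph{union rule}. If $X,Y\in\cF(R)$ are both $S$-supported and $S$ is allowed for $X\cup Y$, then $X\cup Y\in\cF(R)$. Put $\cF=\cF([m])$.
\end{definition}

\begin{lemma}\label{lem:solution}
$\LP_L$ has a zero-optimal solution with the following property. If an unknown variable $i$ has a nonuniform marginal, then $i\in V(W)$ for some $\{i\}$-supported $W\in\cF$.
\end{lemma}
\begin{proof}
For any region $S$, the $S$-supported members of $\cF$ are closed under union. If $|S|\le L$, this is the union rule. If $S\subseteq\partial(a)$, then two such members $X,Y$ and the set $\{a\}$ are all $\partial(a)$-supported. We derive $X\cup\{a\}$, then $X\cup\{a\}\cup Y$, and then its subset $X\cup Y$.

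Let $\cl(S)$ be the largest $S$-supported member of $\cF$. Let $b_S$ be the marginal on $S$ of the uniform distribution on the assignments that agree with $x^*$ on $U$ and satisfy $\cl(S)$. Such assignments exist, since $x^*$ is one.

Let $g_a$ be $q^l$ times the indicator of constraint $a$. Its Fourier expansion is $1$ plus a sum over $D$. For a vector $c$ supported on $S\setminus U$, averaging over the unknown variables gives
\begin{equation}\label{eq:fourier}
\mathbb E\Bigl[\psi(c\cdot x)\prod_{a\in W}g_a(x)\Bigr]=\sum_z\gamma(z).
\end{equation}
Here $z$ ranges over the combinations with support in $W$ and boundary $-c$, and $\gamma(z)$ does not depend on $W$.

Let $S\subseteq T$ be regions, so that $\cl(S)\subseteq\cl(T)$. For $W=\cl(T)$, the support of each $z$ in the sum is $S$-supported and belongs to $\cF$, so it lies in $\cl(S)$. Thus \eqref{eq:fourier} is the same for $\cl(T)$ and $\cl(S)$, for every $c$ including $c=0$. This proves consistency. The objective is zero because $a\in\cl(\partial(a))$.

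Finally, if $b_{\{i\}}$ is not uniform, then the sum for $W=\cl(\{i\})$ is nonempty for some $c\ne0$ supported on $\{i\}$. The support of any of its terms is the required set.
\end{proof}

\subsection{Structure of critical sets}
A \emph{source} of $W\in\cF$ is a set $R$ of minimum size such that $W\in\cF(R)$. A source of a nonempty anchored set is called \emph{critical}. A source can be larger than $W$, because a derivation may use constraints and later discard them. We control this by the potential
\[
\delta(R)=\sum_{i\in V(R)}(2-\deg_R(i))-(k-r)|R|.
\]

\begin{lemma}\label{lem:cover}
Let $R$ be a source of a nonempty anchored set $W$. Then $R$ is a union of $t\ge1$ anchored members of $\cF(R)$, where $\delta(R)\le\delta(W)-t+1$. Moreover $\delta(W)\le L$, and $\delta(W)\le1$ if $W$ is $\{i\}$-supported.
\end{lemma}
\begin{proof}
Let $Z$ be $S$-supported and let $Q$ be any set of constraints. Put $E=Z\setminus Q$ and $I=V(E)\cap V(Q)$. Let $p$ count the variables of $V(E)\setminus V(Q)$ that have degree one in $E$, and hence in $Z$. Then
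\[
\delta(Q\cup Z)-\delta(Q)\le p-|I|-(k-r)|E|.
\]
Together with \eqref{eq:private}, this gives
\begin{equation}\label{eq:increment}
\delta(Q\cup Z)-\delta(Q)+|I|\le
\begin{cases}
|S\setminus V(Q)|&\text{in all cases},\\
0&\text{if $S=\partial(a)$ with $a\in Q$},\\
r&\text{if $S=\partial(a)$ with $a\in E$}.
\end{cases}
\end{equation}
For the last line, $a$ contributes at most $k$ to $p$, and every other constraint contributes at most $k-r$. Taking $Q=\emptyset$ and $Z=W$ gives the bounds on $\delta(W)$.

Now suppose that $W\subseteq Q\subseteq R$ and that $\delta(Q\cup Z)\ge\delta(Q)$ for all anchored $Z\in\cF(R)$. We claim that $X\cap Q\in\cF(Q)$ for all $X\in\cF(R)$. We use induction on the derivation, in which only the union rule needs checking.

Let $Z=X\cup Y$ be derived using $S$, and put $S'=(S\cap V(Q))\cup I$. Restricting combinations to $Q$ shows that $X\cap Q$ and $Y\cap Q$ are $S'$-supported. There are three cases by \eqref{eq:increment}.
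\begin{itemize}
\item If $|S|\le L$, then $|S'|\le|S|\le L$.
\item If $S=\partial(a)$ with $a\in Z\cap Q$, then $I=\emptyset$ and $S'\subseteq\partial(a)$.
\item If $S=\partial(a)$ with $a\in E$, then $S'=I$ and $|I|\le r\le L$.
\end{itemize}
In each case the union rule gives $Z\cap Q\in\cF(Q)$. This proves the claim. In particular $W\in\cF(Q)$, so $Q=R$ by minimality.

Start with $Q=W$. As long as $Q\ne R$, we can therefore add an anchored member of $\cF(R)$ that lowers the integer $\delta(Q)$. The lemma follows.
\end{proof}

The next lemma shows that a critical set is an admissible diagram of width at most $L$, apart from a number of constraints that is paid for by the potential. We use the theorem of Seymour and Thomas~\cite{st}: a graph of treewidth at least $L$ has a family of nonempty connected vertex sets, any two of which intersect or are adjacent, such that every set of at most $L$ vertices is disjoint from some member.

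\begin{lemma}\label{lem:structure}
Let $R$ be critical and put $h=L+1-\delta(R)\ge1$. All but at most $Kh$ constraints of $R$ are the nodes of an admissible diagram $G$ of width at most $L$ such that:
\begin{enumerate}
\item a position of a node that is not a port holds an unknown variable of degree one in $R$;
\item the two ports of an edge hold the same unknown variable, which has degree two in $R$;
\item a leg holds either a known variable or an unknown variable of degree two in $R$ that is shared with a constraint outside $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cover}, $R=Z_1\cup\dots\cup Z_t$ with $t\le h$, where $Z_j\in\cF(R)$ is $S_j$-supported and $|S_j|\le k+L$. Put $S^*=\bigcup_jS_j$. Call a position \emph{idle} if it holds an unknown variable outside $S^*$ of degree one in $R$. Let $r_a$ be the number of positions of $a$ that are not idle. Then $r_a\ge r$ by \eqref{eq:private}. At most $\sum_a(k-r_a)+|S^*|$ variables of $V(R)$ have degree one, so
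\[
\sum_{a\in R}(r_a-r)+\sum_{i\in V(R)}\max\{\deg_R(i)-2,0\}\le|S^*|-\delta(R)\le Kh.
\]
Discard every constraint that has $r_a>r$, or contains an unknown variable of $S^*$, or contains an unknown variable of degree at least three. At most $Kh$ constraints are discarded. The others are the nodes of $G$. Their ports are the positions that are not idle, and the edges are the unknown variables shared by two nodes. Properties 1)--3) hold.

\emph{Admissibility.} Each node lies in the support of a combination $z$ whose support is contained in some $Z_j$ and whose boundary vanishes outside $S_j$. This $z$ vanishes on idle positions, and its two values on each edge sum to zero. At every node it is either zero or nonzero on all $r$ ports. Hence $z$ is a flow on the component of the given node. So $G$ is admissible, and each component of $G$ lies in some $Z_j$.

\emph{Width.} Suppose that the width exceeds $L$. Applying~\cite{st} to the line graph gives a family $\mathcal B$ of nonempty connected edge sets of $G$. Any two of them share a node, and every set of at most $L$ edges is disjoint from one of them. Call $X\subseteq R$ \emph{small} if no member of $\mathcal B$ has all its nodes in $X$. We show that every $X\in\cF(R)$ is small. This is a contradiction, since each member of $\mathcal B$ lies in some $Z_j$.

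Singletons and subsets of small sets are small. Let $X$ and $Y$ be small and $S$-supported, with $S$ allowed for $X\cup Y$. For a node $a\in X$, let $C_a$ be the set of edges from $a$ to nodes outside $X$. For a node $a\in Y\setminus X$, let $C_a$ be the set of edges from $a$ to nodes outside $X\cup Y$. These sets are disjoint; let $C$ be their union.

For such a node $a$, choose a combination $z$ with $z_a\ne0$ and boundary vanishing outside $S$, whose support lies in $X$ or in $Y$, respectively. If $z_a$ is nonzero on an edge of $C_a$ or on an idle position, then the variable there belongs to $S$. Only $r-|C_a|$ other positions exist, and $z_a$ has weight at least $r$. Identifying edges with their variables, we get
\begin{equation}\label{eq:charge}
|C_a|\le|C_a\cap S|+\#\{\text{idle positions of $a$ holding a variable of $S$}\}.
\end{equation}
If $|S|\le L$, summing over $a$ gives $|C|\le L$. If $S=\partial(a_0)$ with $a_0\in R$, the last term of \eqref{eq:charge} vanishes for $a\ne a_0$. Then $C\subseteq\partial(a_0)$, so all edges of $C$ end at $a_0$ and $|C|\le r\le L$.

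Some member of $\mathcal B$ is therefore disjoint from $C$. Being connected, it lies in $X$, in $Y\setminus X$, or outside $X\cup Y$. Smallness excludes the first two cases. Every member of $\mathcal B$ shares a node with this one, so $X\cup Y$ is small.
\end{proof}

\subsection{The first moment}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\theta'>\theta$ and $\mu<\mu'<\mu_L(\theta')$. Let $s!\,\alpha_s$ be the sum of $\theta'^{\,d(G)}$ over all admissible diagrams of width at most $L$ on the node set $[s]$, connected or not. The exponential formula gives $\sum_s\alpha_s\nu^s\le\exp F_L(\nu,\theta')$ for $\nu>0$. Hence $\alpha_s\mu'^s\le K\lambda^s$ for some $\lambda<1$.

Put $s_0=\lceil L\log n/\log(1/\lambda)\rceil$. We count critical sets of size $s\le2s_0$ and potential $\delta$. The \emph{pattern} of a list of constraints records which positions hold known variables, and which of the other positions hold equal variables. A pattern with $g$ known positions and $v$ distinct unknown variables has probability at most $(1+o(1))u^gn^{v-ks}$. Its potential is $\delta=2v+g-(2k-r)s$. For large $n$ we thus have
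\[
m^su^gn^{v-ks}\le\mu'^s\theta'^gn^{\delta/2}.
\]
By Lemma~\ref{lem:structure}, the pattern of a critical set is described by a diagram $G$ on $s-e$ nodes, where $e\le Kh$, and by a label on each position of the other $e$ constraints. The label says that the variable is known, or points to the next occurrence of the variable in cyclic order. There are at most $(ks+1)^{ke}$ labelings, and $|g-d(G)|\le ke$. Each set is counted for all $(s-e)!$ orders of its nodes. The expected number of these critical sets is therefore at most
\[
2n^{\delta/2}\sum_{e\le Kh}(ks+1)^{ke}K^e\alpha_{s-e}\mu'^{s-e}
\le n^{\delta/2}\lambda^s(2s)^{K(L+1-\delta)}.
\]
Since $s=O(\log n)$, a sum of these bounds over $\delta\le\delta_0$ is at most twice its term at $\delta_0$. Taking $\delta_0=L$ shows that with high probability no critical set has size in $[s_0,2s_0]$.

On this event, every member of $\cF$ has sources of size less than $s_0$. Otherwise, take the first set in a derivation whose sources have size at least $s_0$. It must arise by the union rule, so it is anchored. The union of sources of its two parents suffices to derive it, so its sources have size less than $2s_0$. This is a contradiction.

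By Lemmas~\ref{lem:solution} and~\ref{lem:cover}, every unknown variable with a nonuniform marginal now lies in a critical set of size less than $s_0$ and potential at most $1$. Taking $\delta_0=1$, the expected number of variables in such sets is at most
\[
2\sqrt n\sum_{s\ge1}ks\,\lambda^s(2s)^{KL}=O(\sqrt n).
\]
Markov's inequality and $u=O(\sqrt n)$ complete the proof.
\end{proof}

\section{Growth rates of diagrams}
In this section we prove Theorems~\ref{thm:value} and~\ref{thm:order}, and prepare the proof of Theorem~\ref{thm:upper}.

\subsection{Splitting a diagram}
A diagram of width at most $L$ has a \emph{layout}. This is a tree decomposition of its line graph with bags of size at most $L$, on a tree of maximum degree three, in which each node is placed at its own leaf whose bag contains its edges. We call the edges of the tree \emph{arcs}. An edge of the diagram \emph{crosses} an arc if its two nodes lie on different sides. It then belongs to the bags at both ends of the arc, so at most $L$ edges cross any arc.

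Given $p$ arcs, consider the smallest subtree containing them. Delete the given arcs, and the three arcs at each branching vertex of that subtree. At most $4p$ arcs are deleted. Each remaining component of the layout, called a \emph{part}, is either a single vertex of degree three or meets at most two deleted arcs.

Number the edges that cross each deleted arc. The diagram is then determined by the following data:
\begin{itemize}
\item the tree of parts and the number of crossings of each deleted arc;
\item for each part, its nodes with their ports, and a partial matching on the set of these ports and of the numbered crossings at its deleted arcs.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
In this proof $K$ depends only on $k$. Consider a diagram of width at most $L$ on the node set $[s]$. Greedily choose $O(s/L)$ arcs of a layout whose deletion leaves at most $L$ nodes in each component, and split as above. Let part $i$ have $s_i$ nodes, let $x_e$ edges cross the deleted arc $e$, and put $x=\sum_ex_e=O(s)$. The tree of parts and these numbers can be chosen in at most $K^{s+L}$ ways.

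The matching in part $i$ is on $y_i\le(r+3)L$ objects, so it has at most $(KL)^{y_i/2}$ possibilities. Here $\sum_iy_i=rs+2x$. The $\prod_ex_e!$ numberings of one diagram give different data. Using $j!\ge L^j\exp(-L)$, the number of diagrams with a given tree of parts and given numbers is at most
\[
\binom kr^s\frac{s!}{\prod_is_i!}\cdot\frac{(KL)^{rs/2+x}}{\prod_ex_e!}
\le s!\,K^{s+L}L^{(r/2-1)s}.
\]
An automorphism of a connected diagram is determined by the image of one node. So there are at most $sK^{s+L}L^{(r/2-1)s}$ connected isomorphism classes. As $d(G)\le rs$, this gives the lower bound on $\mu_L(\theta)$.

For the upper bound, take $c\in D$ with support $\{p_1,\dots,p_r\}$, and put $t=\max\{1,\lfloor(L-1)/r\rfloor\}$. A \emph{block} has nodes $v_1,\dots,v_t$ with flow $c$ and nodes $w_1,\dots,w_t$ with flow $-c$. Match port $p_j$ of $v_i$ to port $p_j$ of $w_{\pi_j(i)}$. Here $\pi_1$ is the identity, $\pi_2$ is the cyclic shift, and $\pi_3,\dots,\pi_r$ are arbitrary permutations. Cut the $p_1$-edge between $v_1$ and $w_1$ into two legs, and join $N$ blocks in a row through these legs.

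The result is connected and admissible, and has two legs. Its width is at most $rt+1$, and at most $r$ if $t=1$, so it is at most $L$. Following the ports $p_1$ and $p_2$ from the first leg recovers all node labels. We obtain at least $(t!)^{(r-2)N}/2$ classes with $2tN$ nodes. Therefore $\mu_L(\theta)\le(t!)^{-(r-2)/(2t)}=O(L^{1-r/2})$.
\end{proof}

\subsection{Linked pieces}
We next show that the growth rate is already attained by diagrams that can be joined in a row.

\begin{definition}[Piece]
A \emph{piece} is a connected admissible diagram with two disjoint nonempty lists $A,B$ of legs, called \emph{terminals}, whose \emph{extended line graph} has a tree decomposition with bags of size at most $L$. The vertices of this graph are the edges and the terminals. Two are adjacent if they share a node, or both lie in $A$, or both lie in $B$.

A piece is \emph{linked} if $|A|\le|B|$ and $|A|$ paths, disjoint in edges and legs, join the legs of $A$ to the first $|A|$ legs of $B$ in some order. The \emph{weight} of a piece with $s$ nodes and $g$ nonterminal legs is $\mu^s\theta^g$. When $\theta=0$, we consider only pieces with $g=0$, of weight $\mu^s$.
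\end{definition}

Note that $|A|,|B|\le L$. Total weights are summed over isomorphism classes.

\begin{lemma}\label{lem:linked}
If $\theta\ge0$ and $\mu>\mu_L(\theta)$, then the linked pieces have infinite total weight.
\end{lemma}
\begin{proof}
Assume that their total weight is finite. We deduce that $\mu\le\mu_L(\theta)$.

\emph{All pieces.} Apply Menger's theorem between the lists $A$ and $B$ of a piece. It gives a partition $N_1,N_2$ of the nodes and a family of disjoint $A$--$B$ paths. The cut consists of the edges between $N_1$ and $N_2$, the legs of $B$ at $N_1$, and the legs of $A$ at $N_2$. Each path contains exactly one element of the cut, and each element lies on a path.

In the diagram induced on $N_1$, let $C_1$ be the set of legs that come from the cut, and let $A_1$ be the set of legs from $A$. The initial segments of the paths link $C_1$ into $A_1$. Contracting their final segments in the extended line graph turns $C_1$ into a clique, because $B$ is a clique. Treewidth does not increase under taking minors. Every component on $N_1$ contains a leg of $C_1$, so it is a linked piece, with lists taken from $C_1$ and $A_1$. The same argument applies to $N_2$.

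Thus every piece is assembled from at most $2L$ linked pieces in one of boundedly many ways, and the weights multiply. So all pieces together have finite weight.

\emph{The case $\theta>0$.} Let $G$ be counted by $F_L$. If $G$ has at least two legs, choosing one as $A$ and another as $B$ makes it a piece, since $r\le L$. If $G$ has one leg, attach to it a \emph{mirror node}: a copy of the node that carries the leg, with the negated flow. The result has $r-1\ge2$ legs and width at most $L$. If $G$ has no leg, deleting a node leaves at most $r$ components, each with between $1$ and $r$ legs. These operations are bounded-to-one and change weights by bounded factors. Hence $F_L(\mu,\theta)<\infty$.

\emph{The case $\theta=0$.} Define a \emph{fragment} like a piece without nonterminal legs, except that one list may be empty. If the other list has at least two legs, moving one of them to the empty list gives a piece. If it has one leg, first attach a mirror node. So the fragments have finite total weight.

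Let $G$ be counted by $F_L$, with $d$ legs and at least two nodes. Mark the nodes that carry legs, or one arbitrary node if $d=0$. Split a layout, starting from the arcs at the marked leaves. There are $O(d+1)$ parts.

A part that contains unmarked nodes meets at most two deleted arcs, and every leg of the diagram induced on its nodes crosses one of them. The bags of the part show that each component of this diagram is a fragment. There are at most $2L$ components. Hence $G$ is determined by a list of $O(d+1)$ fragments and one of $K^{d+1}$ choices of further data. The sum of $\mu^{|G|}$ over diagrams with $d$ legs is therefore at most $K^{d+1}$. So $F_L(\mu,\theta')<\infty$ for small $\theta'>0$, and $\mu\le\mu_L(\theta')\le\mu_L(0)$.
\end{proof}

\subsection{Level $r$}
\begin{lemma}\label{lem:path}
Let $L=r$. The nodes of a piece without nonterminal legs can be ordered as $v_1,\dots,v_s$ so that $A$ is at $v_1$, $B$ is at $v_s$, and all edges join consecutive nodes.
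\end{lemma}
\begin{proof}
The $r$ edges and terminals at a node form a clique, so they are exactly a bag. Different nodes give different bags, since the piece is connected and has a leg. Let $P$ be the path in the tree from a bag containing $A$ to a bag containing $B$. Place each node at a copy of its bag that is closest to $P$.

Suppose that some node is off $P$, and take one farthest from $P$. Each element of its bag also lies in the bag of another node or in an end bag of $P$. It therefore lies in the next bag towards $P$. That bag is then a closer copy, which is a contradiction.

Order the nodes along $P$. An edge or terminal that violated the conclusion would belong to the bag of a node with which it is not incident.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $\rho$ be the radius of convergence of the series counting the pieces of Lemma~\ref{lem:path} by their nodes. Lemma~\ref{lem:linked} gives $\rho\le\mu_r(0)$. These pieces have width at most $r$ and at most $2r$ legs, so $\mu_r(\theta)\le\rho$ for all $\theta>0$. Thus $\mu_r(0)=\rho$.

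If $|A|=j$, the numbers of edges between consecutive nodes alternate between $r-j$ and $j$. Conversely, every admissible diagram of this form is a piece. Two vectors of $D$ with the same support of size $r$ are proportional, so each piece has exactly $q-1$ flows.

Choose a flow, order each bundle of parallel edges, and negate the flow at every second node. The number of resulting objects with $s$ nodes is the sum of the entries of the product $M_jM_j^{\mathsf T}M_j\cdots$ of $s$ matrices. This sum is $O(\|M_j\|^s)$. For even $s$ it is at least the trace, and hence at least $\|M_j\|^s$. Each piece has $\Theta((j!(r-j)!)^{s/2})$ orderings of its bundles. The growth rate is thus the maximum over $j$ of $\|M_j\|/\sqrt{j!(r-j)!}$.
\end{proof}

\section{Chains and the second moment}
In this section we prove Theorem~\ref{thm:upper}. Choose $\mu_L(\theta)<\mu_1<\mu_2<\mu$. Until the last step, we use only the first $m_2=\lfloor\mu_2n^{r/2}\rfloor$ constraints.

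\subsection{Chains}
Fix a flow on each linked piece. The \emph{type} of the piece is the pair of lists of flow values on $A$ and on $B$. There are finitely many types. By Lemma~\ref{lem:linked}, for some type and infinitely many $s$, the linked pieces of that type with $s$ nodes have weight at least $s^{-2}$ at $\mu_1$. Their weight at $\mu_2$ is larger by the factor $(\mu_2/\mu_1)^s$. Fix such an $s$ so large that this family $\mathcal G$ has weight at least $3\kappa$ at $\mu_2$, where $\kappa=(rs)^{2L}$. Let $j=|A|$ for this type, and put $N=2\lceil j\log_2n\rceil$.

A \emph{chain} is a sequence $G_1,\dots,G_N\in\mathcal G$. We join the lists $B$ of $G_1$ and $G_2$ entry by entry, then the lists $A$ of $G_2$ and $G_3$, and so on. The $2j$ terminals that remain are the \emph{end legs}. Negating the flow on every second piece gives a flow on the chain. The linking paths combine into $j$ disjoint \emph{through paths} between the two ends. The tree decompositions also combine, with bags of size at most $L$.

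Let $w=\min\{\lfloor u/(2j)\rfloor,\lfloor\log n\rfloor\}$, so that $w\to\infty$. Fix $w$ disjoint \emph{end tuples}, each consisting of $2j-1$ known variables and one unknown variable, its \emph{target}. Let $U'$ be the set of the other known variables. A \emph{copy} consists of a chain, an end tuple placed on its end legs, and injective maps
\begin{itemize}
\item from its nodes to $[m_2]$,
\item from its edges to the unknown variables other than the targets, and
\item from its remaining legs to $U'$.
\end{itemize}
A copy is \emph{present} if each of its constraints holds the prescribed variables at its ports.

\begin{lemma}\label{lem:present}
With high probability, some copy is present.
\end{lemma}
\begin{proof}
Let $\Delta$ be the total weight of $\mathcal G$ at the parameters $\bar\mu=m_2/n^{r/2}$ and $\bar\theta=|U'|/\sqrt n$. Then $\Delta\ge2\kappa$ for large $n$. Let $X$ count the present copies. A chain with $e$ edges and $g$ legs other than end legs has $rsN=2e+g+2j$ ports. It contributes $(1+o(1))m_2^{sN}n^e|U'|^gn^{-rsN}$ to $\mathbb EX$. Therefore
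\[
\mathbb EX=(1+o(1))\,w\,\Delta^Nn^{-j}.
\]
Copies with no common constraint are independent. By Chebyshev's inequality it suffices to show, uniformly over copies $\Gamma$, that
\begin{equation}\label{eq:goal}
\sum_{\Gamma'}\Pr(\Gamma'\text{ present}\mid\Gamma\text{ present})=o(\mathbb EX).
\end{equation}
Here $\Gamma'$ ranges over the copies that have a constraint in common with $\Gamma$ and can be present together with it.

\emph{Weight of an overlap.} A node of $\Gamma'$ is \emph{shared} if $\Gamma$ uses its constraint. A port is \emph{shared} if the same position of the same constraint is a port of $\Gamma$. It then has the same variable in both copies. A \emph{break} is an unshared port of a shared node, or an edge with exactly one shared port. Let $b_1$ and $b_2$ count the two kinds, put $b=b_1+b_2$, and let $\eta\le2j$ count the shared end legs.

Fix the end tuple of $\Gamma'$, its chain, its shared nodes and their constraints. Let there be $v$ unshared nodes, $e_0$ edges without a shared port, and $g_0$ unshared legs other than end legs. The number of unshared ports is
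\[
P=rv+b_1=2e_0+b_2+g_0+2j-\eta.
\]
The remaining choices contribute to \eqref{eq:goal} at most
\begin{equation}\label{eq:overlap}
m_2^{v}\,n^{e_0}|U'|^{g_0}(n-k)^{-P}=(1+o(1))\,\bar\mu^{v}\bar\theta^{g_0}n^{-j+(\eta-b)/2}.
\end{equation}

\emph{Number of overlaps.} Call a piece of $\Gamma'$ \emph{free} if it has no shared node, \emph{full} if all its ports are shared, and \emph{mixed} otherwise. Pieces are connected, so each mixed piece contains a break. There is also a break between any adjacent full and free pieces. Hence there are $O(b+1)$ mixed pieces and maximal runs of full pieces.

Let $t$ pieces be full or mixed. Suppose that their places in the chain lie in a given set of at most $J$ places, and that the shared constraints lie in a given set of at most $J$ constraints of $\Gamma$. The value $J=sN$ is always valid. The places of the mixed pieces and of the runs have at most $(2J)^{K(b+1)}$ possibilities. A mixed piece, or the first piece of a run, can be chosen together with its shared constraints in at most $|\mathcal G|(J+1)^s$ ways.

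Each further piece of a run can be chosen, with its constraints, in at most $\kappa$ ways. To see this, note that a variable occurs on at most two ports of $\Gamma$. So the previous piece determines which port of $\Gamma$ is the first terminal facing it. Explore the new piece from this port by breadth-first search. The edges and legs found are those of $\Gamma$, except at terminals. It suffices to specify at which of the $rs$ steps each of the at most $2L$ terminals is met.

In \eqref{eq:overlap}, summing over a free piece gives a factor $\Delta$. A full piece gives $1$, and a mixed piece gives at most $K$. Since $\kappa/\Delta\le1/2$, the contribution of given $t,b,\eta$ to \eqref{eq:goal}, divided by $\mathbb EX$, is at most
\begin{equation}\label{eq:ratio}
(2J)^{K(b+1)}\,2^{-t}\,n^{(\eta-b)/2}.
\end{equation}
If the end tuple of $\Gamma'$ is prescribed, we gain a further factor $1/w$.

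\emph{Summation.} First suppose that all ports of some through path are shared. Then $t=N$ and $2^{-t}\le n^{-2j}$. With $J=sN$, the sum of \eqref{eq:ratio} over $b$ and $\eta$ is $n^{-j+o(1)}$.

Now suppose that each through path has an unshared port. A \emph{cluster} is a component of the shared nodes under the edges with two shared ports. Assign a break of the first kind to the cluster of its node, and a break of the second kind to the cluster of its shared port. Walk from each shared end leg along its through path to the first unshared port. This finds a break in the cluster of that leg. These $\eta$ breaks are distinct, including when two walks use the same path in opposite directions. A cluster without a shared end leg also has a break, because the chain is connected. Thus $b\ge\eta$, and equality implies that every cluster has a shared end leg.

The terms with $b>\eta$ sum to $n^{-1/2+o(1)}$, again with $J=sN$.

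If $b=\eta$, some end leg is shared, so $\Gamma'$ has the end tuple of $\Gamma$. Its full and mixed pieces lie among the first $t$ and the last $t$ pieces. Each shared constraint is at distance less than $ts$ in $\Gamma$ from a node with an end leg. We may therefore take $J=2ts^2$. These terms sum to at most
\[
\frac{2j}{w}\sum_{t\ge1}(4ts^2)^{K(2j+1)}2^{-t}=O(1/w).
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{From one target to all variables}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a linear form whose variables lie in a region \emph{fixed} if it equals its planted value with probability one in every zero-optimal solution. If several fixed forms have all their variables in one region, then their sum is fixed.

Consider a present copy. Since $f$ is linear, the flow vector at each node gives a fixed form, and the form remains fixed when its known variables are dropped. Root the tree decomposition of the chain at a bag containing the target, and assign each node to a bag containing its edges and end legs.

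For a vertex of the tree, sum the forms of the nodes assigned to its subtree. Edges with both nodes in the subtree cancel. The variables that remain lie in the bag of this vertex, and in the bag of its parent if it has one. Bags are regions, so by induction all these sums are fixed. The sum at the root is a nonzero multiple of the target. Hence the target is fixed.

If $L=r$ and $\theta=0$, Lemma~\ref{lem:path} orders the nodes of the chain in a row. Add their forms in this order. Each addition takes place inside the scope of one constraint, so the target is fixed in the CVM LP as well.

Let $\Phi$ be the set of unknown variables that are fixed in the LP of the first $m_2$ constraints. By Lemma~\ref{lem:present}, $\Phi$ contains a target with high probability. The law of $\Phi$ is invariant under permutations of the unknown variables. So the probability that $\Phi$ contains a target while $|\Phi|<n/\log^2n$ is $O(w/\log^2n)=o(1)$. Therefore $|\Phi|\ge n/\log^2n$ with high probability.

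Now add the remaining $\Omega(n^{r/2})$ constraints, which are independent of $\Phi$. Fixed variables stay fixed. Choose $c\in D$ of weight $r$. A variable $i\notin\Phi$ becomes fixed if some new constraint holds $i$ at one position of the support of $c$, and variables of $\Phi$ at the other $r-1$ positions. Each new constraint does so with probability at least $n^{-1-o(1)}$. The probability that none does is at most $\exp(-n^{r/2-1-o(1)})$. As $r\ge3$, a union bound shows that all variables are fixed with high probability.
\end{proof}

\section{Conclusion and discussion}
For linear local functions, the CVM LP with $1\ll u\ll\sqrt n$ has a sharp threshold at an explicit multiple of $n^{r/2}$. Each fixed level $L\ge r$ also has a sharp threshold, whenever $u\to\infty$ and $u/\sqrt n$ converges. Its constant is the reciprocal of the growth rate of the admissible diagrams of width at most $L$, in the same way that the constant of~\cite{mkwy} comes from trees. Example~\ref{ex} shows a benefit of non-binary alphabets that the basic LP does not detect: a choice of coefficients raises the CVM threshold by a factor that is superexponential in $r$.

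Two questions remain open. For nonlinear local functions we have proved only the lower bound, and their true threshold may be higher. For $L>r$ or $\theta>0$, we have characterized $\mu_L(\theta)$ and found its order in $L$, but we do not have a closed form.

\end{document}
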